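\documentclass[a4paper,UKenglish]{lipics-v2018}
\usepackage{amssymb}

\newcommand{\zug}[1]{\langle #1 \rangle}
\newcommand{\set}[1]{\{ #1 \}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\T}{{\cal T}}
\newcommand{\R}{{\cal R}}
\newcommand{\Ack}{\mathrm{Ack}}
\newcommand{\wt}{\mathit{wt}}
\newcommand{\pen}{\mathit{pen}}
\newcommand{\load}{\mathit{load}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\tok}{\mathsf{t}}
\newcommand{\act}{\mathsf{a}}
\newcommand{\seed}{\mathsf{s}}
\newcommand{\bl}{{\circ}}
\newcommand{\bu}{{\bullet}}

\nolinenumbers

\title{Ackermannian Best-Response Sequences in Timed Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a timed network game, players pay for the time they spend in vertices, at a rate that depends on the load, and edges are guarded by clocks. Avni, Guha, and Kupferman proved that from every integral profile, some best-response sequence reaches a Nash equilibrium. Their bound on its length depends on the latencies.

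We determine how far this theorem can be improved. We extend it to arbitrary real-valued profiles, with a bound that depends neither on the latencies nor on the fractional parts of the times. This bound is Ackermannian, and our main result is that it has to be. There are two-player one-clock games with $d^{O(1)}$ vertices, and integral profiles of size $d^{O(1)}$, from which \emph{every} improving sequence needs $\Ack(d)$ steps to reach an equilibrium. There is also a \emph{single} two-player two-clock game in which every best-response sequence from a suitable profile with $O(d)$ edges needs $\Ack(d)$ steps. The first construction uses huge latencies and the second uses huge denominators, as it must. In terms of bit size, we show that predicting the cost of the equilibrium reached is EXPTIME-complete, as a promise problem. Finally, deciding whether all best-response sequences from a given integral profile terminate is $\Pi^1_1$-complete.
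\end{abstract}

\section{Introduction}

In a \emph{network game} (NG, for short) \cite{AD+08,Ros73}, selfish players choose paths in a directed graph, and the price of an edge is a function of the number of players who choose it. This \emph{latency function} decreases in \emph{cost-sharing} games and is non-decreasing in \emph{congestion} games. The players of an NG can find a stable outcome on their own: by taking turns in making beneficial deviations, they reach a pure \emph{Nash equilibrium} (NE, for short) \cite{Ros73}. There are two ways to bound the number of turns. The \emph{numerical} bound, for integer latencies, is the initial value of a potential function. The \emph{combinatorial} bound is the number of profiles. It is exponential, and it holds whatever the latencies are.

Avni, Guha, and Kupferman added real time to this model \cite{AGK17,AGK18,AGK23}. In their \emph{timed network games} (TNGs, for short), players spend time in vertices and affect each other only when they are in the same vertex simultaneously. Edges test and reset clocks, as in timed automata \cite{AD94}. A TNG has a potential function, but it may have uncountably many profiles, of unbounded duration, so convergence needs a proof. The central theorem of \cite{AGK18} states that from every profile that uses only integral times, \emph{some} sequence of best responses reaches an NE. Its proof gives the numerical bound, and the same sequence is used there to bound the time by which an NE ends.

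The theorem raises three questions. Must the initial profile be integral? Do TNGs have a combinatorial bound? Can ``some sequence'' be replaced by ``every sequence''? We answer all three. The following example shows where our lower bounds come from.

\begin{example}
\label{ex:tokens}
Tokens are placed on levels $3,2,1,0$. In each step we remove one token from the lowest non-empty level $j\geq 1$, together with all the $m$ tokens on level $0$, and put $m+2$ tokens on level $j-1$:
\[(1,0,0,0)\to(0,2,0,0)\to(0,1,2,0)\to(0,1,1,2)\to(0,1,0,4)\to(0,0,6,0)\to\cdots\]
The process ends with $12$ tokens on level $0$. With one more level it ends with $65532$ tokens. If a token costs $15$, $7$, $1$, and $0$ on the four levels, then every step lowers the total price.

Two players can run this process. A strategy spells out one step along the time axis, and its owner pays the price of the resulting vector. Both players pay a heavy fine unless one of the two steps continues the other. The player who is behind can then gain only by jumping one step ahead of her opponent. Each jump makes her path cheaper and also longer, and the extra length makes room for later jumps.\hfill\qed
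\end{example}

We first survey related work. In finite congestion games, finding an NE is PLS-complete, all improving sequences from a given profile may be exponentially long, and finding an NE that is reachable from a given profile is PSPACE-hard \cite{FPT04,ARV08}. PLS-hardness persists when each player is confined to her own subnetwork \cite{AS08}, and it holds for TNGs with one clock that is never reset \cite{AGK17}. For a different kind of dynamics, namely regularized learning, doubly exponential lower bounds in potential games appear in \cite{APPS26}. Later work on network games with time \cite{BMSS20,GMS22} studies adaptive strategies in discrete time and the complexity of optimal equilibria. We are not aware of an earlier super-exponential lower bound on best-response dynamics in any of these network games.

Several of our tools are borrowed. Letting two copies of a device overtake each other goes back to reductions for local search \cite{Kre89}. The process in Example~\ref{ex:tokens} is a variant of the Hardy computations used for lossy counter machines \cite{Sch10}. Our upper bound uses digitization \cite{HMP92} and the quantitative form of Dickson's lemma \cite{McA84,FFSS11}.

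We turn to our results. Let $n$ be the size of the game and the initial profile, where time is counted in unary, and latencies and fractional parts of times are not counted. We show that from \emph{every} profile, some best-response sequence reaches an NE. For a fixed number of clocks, $\Ack(n^{O(1)})$ steps suffice, where $\Ack$ is the Ackermann function (Theorem~\ref{thm:upper}). So TNGs do have a combinatorial bound.

Our main result is a matching lower bound of $\Ack(n^{\Omega(1)})$ (Theorem~\ref{thm:oneclock}). It holds with two players, one clock, and an integral initial profile, for both cost-sharing and congestion games, and for all improving sequences. Without resets, the combinatorial bound is exponential (Remark~\ref{rem:global}). Thus, allowing a single clock to be reset takes it beyond all primitive-recursive functions. The same games show that the numerical bound of \cite{AGK18} is almost exact: they need $\Psi^{1-o(1)}$ steps, where $\Psi$ is the initial potential.

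These games have huge latencies, which the numerical bound makes unavoidable. Once integrality is dropped, the large numbers can move from the game to the timing of the initial profile. We construct one congestion TNG, with two players, two clocks, and latencies in $\set{0,1,2,3}$, in which best-response sequences need $\Ack(\Omega(n))$ steps (Theorem~\ref{thm:fixed}).

Finally, we study two decision problems, with the usual binary encoding. Predicting the cost of the NE reached from an integral profile, under the promise that this cost is unique, is EXPTIME-complete (Theorem~\ref{thm:exp}). Best-response sequences from an integral profile may be infinite, and deciding whether all of them are finite is $\Pi^1_1$-complete (Theorem~\ref{thm:pi}). All our congestion games have vertices that are free for one player and costly for two, as do the congestion games in the time lower bound of \cite{AGK18}.

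\section{Preliminaries}

\subsection{Timed network games}
We use the model of \cite{AGK18}. Let $[k]=\set{1,\ldots,k}$. A \emph{guard} over a set $C$ of clocks is a conjunction of constraints $x\leq c$, $x=c$, and $x\geq c$, with $x\in C$ and $c\in\Nat$. A \emph{timed network} $\zug{C,V,E}$ is a finite directed graph, possibly with parallel edges, in which each edge carries a guard and a set of clocks that it resets. We write $\chi$ for the largest constant in a guard.

A \emph{timed path} is a walk $v_0,\ldots,v_n$ along edges $e_1,\ldots,e_n$, together with real times $0=\tau_0\leq\tau_1\leq\cdots\leq\tau_n$. It occupies $v_{j-1}$ during $[\tau_{j-1},\tau_j)$, it \emph{ends} at time $\tau_n$, and from then on it occupies no vertex. When $e_j$ is crossed, the value of a clock is $\tau_j-\tau_i$, where $e_i$ is the last earlier edge that resets it, and $i=0$ if there is none. The path is \emph{legal} if these values satisfy the guard of $e_j$, for all $j$.

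A TNG is $\T=\zug{k,C,V,E,\set{\ell_v}_{v\in V},\zug{s_i,u_i}_{i\in[k]}}$, where $\ell_v:[k]\to\mathbb{Q}_{\geq0}$ is the latency function of $v$. It is a \emph{congestion} TNG if each $\ell_v$ is non-decreasing, and a \emph{cost-sharing} TNG if $\ell_v(l)=c_v/l$ for some vertex costs $c_v$. A \emph{strategy} of Player~$i$ is a legal timed path from $s_i$ to $u_i$. A \emph{profile} $P$ consists of a strategy for each player, and it is \emph{integral} if all its times are integers. Let $\load_P(v,\tau)$ be the number of players that occupy $v$ at time $\tau$. While Player~$i$ occupies $v$, she pays at rate $\ell_v(\load_P(v,\tau))$. Her total payment is $\cost_i(P)$, and $\cost(P)=\sum_i\cost_i(P)$.

We set $\|\T\|=k+|C|+|V|+|E|+\chi$. We write $|P|$ for the number of edge crossings in $P$ plus the time at which its last strategy ends, rounded up.

\subsection{Stability and dynamics}
A profile is an NE if no player can lower her cost by changing her strategy. In an \emph{improving sequence} $P_0,P_1,\ldots$, each step changes the strategy of one player and strictly lowers her cost. It is a \emph{best-response sequence} (BR sequence, for short) if each new strategy also minimizes her cost against the strategies of the others.\footnote{In \cite{AGK18}, the second name is used for all improving sequences. We need to tell the two notions apart.} A sequence is \emph{maximal} if it is infinite or ends in an NE. The \emph{potential} of $P$ is
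\[\Psi(P)=\sum_{v\in V}\int_0^\infty\ \sum_{l=1}^{\load_P(v,\tau)}\ell_v(l)\,d\tau .\]

\begin{theorem}
\label{thm:agk}
\cite[Section 4]{AGK18} When one player changes her strategy, $\Psi$ changes by the same amount as her cost. If all latencies are integers and $P$ is integral, then some BR sequence from $P$ reaches an NE within $\Psi(P)$ steps.
\end{theorem}

\subsection{The Ackermann function}
We write $f^m$ for the $m$-th iterate of $f$. Let $A_1(m)=2m$, $A_{j+1}(m)=A_j^m(1)$, and $\Ack(d)=A_d(d)$. Thus $A_2(m)=2^m$, and $A_3$ is the tower function. By induction, $A_j(m)$ is non-decreasing in $j$ and in $m$, it is at least $2m$, and $A_j(m+1)\geq A_j(m)+2$ for $m\geq1$. In particular,
\begin{equation}
\label{eq:ack}
A_d(3d)\geq\Ack(d)+4d .
\end{equation}

A sequence $z_0,z_1,\ldots$ in $\Nat^D$ is \emph{bad} if there are no $s<t$ with $z_s\leq z_t$ in all coordinates. The next lemma is essentially known \cite{McA84,FFSS11}. We derive the explicit form that we need, using the decomposition of \cite{FFSS11}.

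\begin{lemma}
\label{lem:dickson}
Let $B\geq\max\set{3,D}$ be an integer. A bad sequence in $\Nat^D$ in which the entries of each $z_t$ are at most $B(t+1)$ has at most $\Ack(B^2)$ elements.
\end{lemma}
\begin{proof}
Let $f_i=A_{2i+1}$. For $\tau\geq7$, the number $A_{j+2}(\tau)$ is obtained by applying $A_j$ to $1$ exactly $A_{j+2}(\tau-1)\geq2^{\tau-1}\geq\tau^2+\tau$ times. Hence $f_i(\tau)\geq f_{i-1}^{\tau^2}(\tau+1)$ for $i\geq1$.

A \emph{flat} of dimension $i$ is a subset of $\Nat^D$ obtained by fixing $D-i$ coordinates. We maintain a multiset of flats that, at stage $t$, covers $z_t,z_{t+1},\ldots$. Initially it is $\set{\Nat^D}$. At stage $t$ we take a flat that contains $z_t$, say of dimension $i$. We replace it by all flats obtained by fixing one of its free coordinates to a value smaller than that of $z_t$. Since the sequence is bad, the later vectors remain covered. With $\tau=B^2+t$, we have added at most $iB(t+1)\leq\tau^2$ flats, all of dimension $i-1$.

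Let $U_t=f_D^{m_D}\circ\cdots\circ f_0^{m_0}(\tau)$, where $m_j$ counts the flats of dimension $j$ at stage $t$. We claim that $U_{t+1}\leq U_t$. For $i=0$, this holds since $\tau+1\leq f_0(\tau)$. For $i\geq1$, let $F=f_{i-1}^{m_{i-1}}\circ\cdots\circ f_0^{m_0}$ and $s=m_0+\cdots+m_{i-1}$. Then $F\leq f_{i-1}^s$ and $F(\tau)\geq\tau+s$, so
\[f_{i-1}^{\tau^2}(F(\tau+1))\leq f_{i-1}^{\tau^2+s}(\tau+1)\leq f_i(\tau+s)\leq f_i(F(\tau)),\]
which gives the claim. Thus, after $t$ vectors have been processed, $t\leq U_t\leq U_0=A_{2D+1}(B^2)\leq\Ack(B^2)$.
\end{proof}

\section{Convergence from Arbitrary Profiles}

We show that a best response never needs a new fractional part, and needs to last only a bounded time beyond the other strategies. We then apply Lemma~\ref{lem:dickson}.

Let $\Theta=\set{\theta_1,\ldots,\theta_m}$, where $0=\theta_1<\cdots<\theta_m<\theta_{m+1}=1$. The \emph{grid} is $\Theta+\Nat$. For $t\in\Nat$, the interval $[t+\theta_h,t+\theta_{h+1})$ is a \emph{cell of class $h$}, and its length is denoted $\delta_h$. A \emph{$\Theta$-path} is a timed path all of whose times are in the grid.

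A \emph{retiming} is a non-decreasing map $f$, defined on $\mathbb{R}_{\geq0}$ or on the grid, with $f(0)=0$ and $f(\tau+1)=f(\tau)+1$. Applying a retiming to the times of a legal path gives a legal path. Indeed, for $c\in\Nat$, the inequality $\tau_j\leq\tau_i+c$ implies $f(\tau_j)\leq f(\tau_i)+c$, and the same holds for $\geq$.

\begin{lemma}
\label{lem:grid}
Suppose that all players other than Player~$i$ use $\Theta$-paths that end by time $H\in\Nat$. Then Player~$i$ has a best response that is a $\Theta$-path and ends by time $H+N$, where $N=|V|\cdot(m(\chi+2))^{|C|}$.
\end{lemma}
\begin{proof}
Let $\Lambda_v(\tau)$ be the amount that Player~$i$ would pay for occupying $v$ during $[0,\tau)$. This function is affine on the closure of each cell, and a strategy costs $\sum_j(\Lambda_{v_{j-1}}(\tau_j)-\Lambda_{v_{j-1}}(\tau_{j-1}))$. For $\xi\in(0,1)$, let $f_\xi$ map a point $\tau$ of a cell $[g,g')$ to $g$ if $\tau-g<\xi(g'-g)$, and to $g'$ otherwise. This is a retiming. For a uniformly random $\xi$, the expectation of $\Lambda_v(f_\xi(\tau))$ is $\Lambda_v(\tau)$. Hence every strategy can be retimed to a $\Theta$-path that costs no more.

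The cost of a $\Theta$-path is a combination, with coefficients in $\Nat$, of the finitely many non-negative numbers $\ell_v(l)\delta_h$. Only finitely many such values lie below any given bound. So some $\Theta$-path is a best response. Let $\pi$ be one that ends earliest, and assume that it ends after time $H+N$.

For each integer $t\in[H,H+N]$, record the vertex and the clock values of $\pi$ after all crossings at time $t$, identifying all values above $\chi$. A clock value is $t$ minus a grid point, so each clock has at most $m(\chi+2)$ possible records. Thus two times $t<t'$ have the same record. Delete the crossings in $(t,t']$, and make all later crossings $t'-t$ time units earlier. The result is a legal $\Theta$-path to $u_i$ that ends before $\pi$. It costs no more than $\pi$, since Player~$i$ is alone after time $H$. This is a contradiction.
\end{proof}

Given an initial profile $P$, we take $\Theta$ to consist of $0$ and the fractional parts of the times in $P$. A best response is \emph{canonical} if it ends earliest among the best responses that are $\Theta$-paths.

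\begin{theorem}
\label{thm:upper}
Consider a TNG $\T$ and an arbitrary profile $P$, and let $n=\|\T\|+|P|$. Every BR sequence from $P$ that uses only canonical best responses has at most $\Ack(n^{4|C|+6})$ steps. In particular, some BR sequence from $P$ reaches an NE within this many steps.
\end{theorem}
\begin{proof}
Let $P=P_0,P_1,\ldots$ be such a sequence. By Lemma~\ref{lem:grid}, $P_t$ consists of $\Theta$-paths and ends by time $n+tN$. For $v\in V$, $l\in[k]$, and $h\in[m]$, let $z_t(v,l,h)$ be the number of cells of class $h$ during which the load on $v$ in $P_t$ is at least $l$. Then
\[\Psi(P_t)=\sum_{v,l,h}\ell_v(l)\,\delta_h\cdot z_t(v,l,h).\]
The coefficients are non-negative and $\Psi$ strictly decreases, so $z_0,z_1,\ldots$ is bad. Each of $|V|$, $k$, $m$, and $\chi+2$ is at most $n$. Hence the dimension is at most $n^3$, and $N\leq n^{2|C|+1}$. Lemma~\ref{lem:dickson} now applies with $B=n^{2|C|+3}$. Finally, by Lemma~\ref{lem:grid}, a canonical sequence can be extended as long as it has not reached an NE.
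\end{proof}

\begin{remark}
\label{rem:global}
Suppose that no clock is ever reset. Replacing each time $\tau$ by $\min\set{\tau,n}$ then preserves legality and does not increase the cost. So all the $P_t$ end by time $n$, and there are at most $(n+1)^{n^3}$ steps.
\end{remark}

\section{From Rewriting Systems to TNGs}

All our lower bounds use one simulation. We define rewriting systems on words whose letters carry real numbers, and show that two players can be made to execute them.

\subsection{Rewriting systems}
Let $\Sigma$ be a finite alphabet that contains an end symbol $\$$, and let $\bot\notin\Sigma$ be a padding symbol. Each letter $b$ has a \emph{rate} $r(b)\in\Nat$, and $r(\bot)=0$. A \emph{word} is an element of $(\Sigma\setminus\set{\$})^*\$$. A \emph{configuration} $c$ is a word $b_1\cdots b_n$ together with \emph{widths} $w_1,\ldots,w_n\in[0,1]$. Its \emph{weight} is $\wt(c)=\sum_t r(b_t)w_t$.

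An \emph{instruction} consists of an \emph{old letter} $a\in\Sigma\cup\set{\bot}$, a \emph{new letter} $b\in\Sigma$, and two flags: it is either \emph{fresh} or \emph{kept}, and either \emph{tied} or \emph{untied}. A \emph{rewriting system} $\R$ is a nondeterministic finite automaton over instructions. The sequences that it accepts are called \emph{rules}. A rule with old letters $a_1,\ldots,a_n$ and new letters $b_1,\ldots,b_n$ must satisfy the following.
\begin{description}
\item[(R1)] $b_1\cdots b_n$ is a word, the \emph{target word}. Also, $a_1\cdots a_n$ is a word, the \emph{source word}, followed by zero or more copies of $\bot$.
\item[(R2)] If $a_t=\bot$, then position $t$ is fresh. If $t$ is fresh, then $r(a_t)=r(b_t)=0$.
\item[(R3)] Position $1$ is untied. Each \emph{block}, namely an untied position with the run of tied positions that follows it, has at most one kept position.
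\end{description}
Consider configurations $c$ and $c'$ with widths $w_t$ and $w'_t$. We say that $c'$ is a \emph{successor} of $c$, denoted $c\to c'$, if their words are the source and target words of a rule, $w'_t=w_t$ at its kept positions, and $w'_t=w'_{t-1}$ at its tied positions. By (R3), every rule whose source word is the word of $c$ yields a successor. By (R2), the weight of this successor is the sum of $r(b_t)w_t$ over the kept positions.

We say that $\R$ is \emph{uniform} if any two successors of the same configuration have the same weight. A \emph{derivation} $c_0\to c_1\to\cdots$ is \emph{descending} if $\wt(c_{t+2})<\wt(c_t)$ whenever $c_{t+2}$ is defined.

We also use \emph{discrete} systems. In these, all widths are $1$, there are no flags, and only (R1) is required. A discrete system is \emph{$\nu$-marked} if some letters are designated as \emph{markers}, every source or target word contains exactly $\nu$ markers, and two such words that have the same markers at the same positions are equal.

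\subsection{The network}
A \emph{plan} consists of a \emph{phase} in $\mathbb{Z}_4$, an accepting run of $\R$ on a rule, and widths $w_1,\ldots,w_n$ with $w_t=w_{t-1}$ at the tied positions. Its \emph{target} is the target word of the rule with these widths. It \emph{performs} $c\to c'$ if its target is $c'$ and its rule witnesses $c\to c'$. The plans of Player~$1$ have even phases, and those of Player~$2$ have odd phases.

Given a plan for each player, the two phases are $p$ and $p+1$ for a unique $p\in\mathbb{Z}_4$. We call the respective plans \emph{rear} and \emph{front}. They \emph{match} if the target word of the rear plan is the source word of the front plan. A position that exists in both plans is a \emph{conflict} if the rear new letter differs from the front old letter. Since each word has exactly one $\$$, at its end, the plans match iff there is no conflict.

The \emph{penalty} $\pen$ of the two plans is a sum over their common positions. A conflict contributes $1$. Any other position contributes $|w_t-w'_t|$, the difference between the two widths, if it is kept in the front plan, and $0$ otherwise. In a discrete system, only conflicts contribute.

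\begin{lemma}
\label{lem:network}
Given $\R$ and $M\in\Nat$, one can construct in polynomial time a two-player two-clock congestion TNG with $\chi=3$, whose strategies are in one-to-one correspondence with plans, and in which a player whose plan has target $c$ pays $\wt(c)+M\cdot\pen$. Each latency is $0$, $M$, or a rate. Moreover:
\begin{enumerate}
\item If $\R$ is discrete, then one clock suffices.
\item If $\R$ is $\nu$-marked, then there is also a one-clock cost-sharing TNG in which she pays $(4K-1)M\nu+\wt(c)+M\cdot\pen'$, where $\pen'\in\Nat$ is $0$ iff the plans match.
\end{enumerate}
Here $K$ is polynomial in the size of the automaton. In all cases, the timed network does not depend on the rates or on $M$. A plan of length $n$ crosses $O(Kn)$ edges and ends at time $3Kn$, and it is integral if all its widths are $1$.
\end{lemma}
\begin{proof}
Let $E_i$ be the set of pairs $e=\zug{p,\eta}$, where $p$ is a phase of Player~$i$ and $\eta$ is a transition of $\R$. Let $K=2|E_1||E_2|+1$. Each $e$ becomes a \emph{track} of $K$ \emph{slots}, and each slot lasts three time units. We assign to each pair in $E_1\times E_2$ two indices in $[K-1]$ of its own, its \emph{parallel} slot and its \emph{crossed} slot.

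The part of Player~$i$ has vertices $s_i$, $u_i$, and $\zug{p,q}$, for each of her phases $p$ and each state $q$. It also has vertices $o_{e,j}$, $\alpha_{e,j}$, and $\beta_{e,j}$, for $e\in E_i$ and $j\in[K]$. There are edges with guard $x=0$ from $s_i$ to $\zug{p,q}$ for initial $q$, and from $\zug{p,q}$ to $u_i$ for accepting $q$. If $e=\zug{p,\eta}$ and $\eta$ leads from $q$ to $q'$, then there is an edge with guard $x=0$ from $\zug{p,q}$ to $o_{e,1}$, and $o_{e,K+1}$ stands for $\zug{p,q'}$. Slot $j$ has three edges:
\[
\begin{array}{l|l|l}
 & e\in E_1 & e\in E_2\\ \hline
o_{e,j}\to\alpha_{e,j} & x=2,\ \text{reset }x & x=2\\
\alpha_{e,j}\to\beta_{e,j} & x\leq1\wedge g,\ \text{reset }y & 2\leq x\leq3\wedge g,\ \text{reset }y\\
\beta_{e,j}\to o_{e,j+1} & x=1,\ \text{reset }x & x=3,\ \text{reset }x
\end{array}
\]
The guard $g$ is \emph{true} if $j=1$ and the instruction of $e$ is untied. Otherwise it is $y=3$.

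In each slot, a player thus spends $2$, $w$, and $1-w$ time units in the three vertices, for some $w\in[0,1]$. The guard $y=3$ says that $w$ is as in the preceding slot. So $w$ is constant along a track, and a tied instruction inherits it from the previous track. The legal paths from $s_i$ to $u_i$ within the part of Player~$i$ are therefore exactly her plans, and position $t$ occupies the interval $[3K(t-1),3Kt]$.

We now glue the two parts. Consider $e_1\in E_1$ and $e_2\in E_2$. Their phases determine which of them is rear and which is front.
\begin{itemize}
\item If their letters conflict, then in their parallel slot $j$ we identify $\alpha_{e_1,j}$ with $\alpha_{e_2,j}$, and $\beta_{e_1,j}$ with $\beta_{e_2,j}$.
\item If their letters conflict or the front instruction is kept, then in their crossed slot $j$ we identify $\alpha_{e_1,j}$ with $\beta_{e_2,j}$, and $\beta_{e_1,j}$ with $\alpha_{e_2,j}$.
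\end{itemize}
The resulting \emph{shared} vertices have $\ell(1)=0$ and $\ell(2)=M$. The vertex $\alpha_{e,K}$ has the constant latency $r(b)$, where $b$ is the new letter of $e$. All other vertices are free.

Gluing creates no new strategies. An edge of part~$2$ enters a shared vertex only with $x\geq2$, and an edge of part~$1$ leaves it only with $x\leq1$. Hence, in a legal path, an edge of part~$1$ never follows an edge of part~$2$. A strategy of Player~$2$ begins in part~$2$, and a strategy of Player~$1$ ends in part~$1$. So each of them uses only the edges of its own part.

In the vertices $\alpha_{e,K}$, a player pays the weight of her target. Suppose that at some position the players use $e_1$ and $e_2$, with widths $w$ and $w'$. They can meet only in the two slots of this pair. They are together for $1-|w-w'|$ time units in a glued parallel slot, and for $|w-w'|$ time units in a glued crossed slot. Thus, their total time together is $\pen$, as required.

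For item~1, remove $y$, and guard $\alpha_{e,j}\to\beta_{e,j}$ by $x=1$ in part~$1$ and by $x=3$ in part~$2$. This forces $w=1$. Only the parallel slots are glued.

For item~2, take the same two one-clock parts and glue them differently. In the parallel slot $j$ of $e_1$ and $e_2$, identify $\alpha_{e_1,j}$ with $\alpha_{e_2,j}$ iff the rear new letter and the front old letter are the same marker. As before, this creates no new strategies. A shared vertex costs $2M$. Let $\mu(e)\in\set{0,1,2}$ count the markers among the two letters of $e$, and let $s(e)\leq K\mu(e)$ count the shared vertices on its track. The vertex $\alpha_{e,K}$ costs $r(b)+2M(K\mu(e)-s(e))$, and all other vertices are free.

The values $\mu(e)$ sum to $2\nu$ along a plan, so a player who meets nobody pays $\wt(c)+4KM\nu$. She saves $M$ for each position at which the rear target word and the front source word have the same marker. Let $\pen'$ be $\nu$ minus the number of these positions. Since $\R$ is $\nu$-marked, $\pen'\geq0$, with equality iff the plans match.
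\end{proof}

\subsection{The dynamics}
A sequence of profiles $P_0,P_1,\ldots$ \emph{follows} a derivation $c_0\to c_1\to\cdots$ if in each $P_t$ the rear plan performs $c_t\to c_{t+1}$ and the front plan performs $c_{t+1}\to c_{t+2}$. In the finite case, we require the derivation to have exactly two more steps than the sequence. The penalty in such a $P_t$ is $0$, so the players pay $\wt(c_{t+1})$ and $\wt(c_{t+2})$. Here and in the next proof we omit the additive constant of the cost-sharing game.

\begin{lemma}
\label{lem:sim}
Let $\R$ be uniform, let $c_0\to c_1\to c_2$ be descending, and let $M$ exceed $\wt(c_0)$, $\wt(c_1)$, and all rates. In any of the games of Lemma~\ref{lem:network}, let $P_0$ be a profile that performs these two steps in phases $0$ and $1$.
\begin{enumerate}
\item Every BR sequence from $P_0$ follows a descending derivation that begins with $c_0,c_1,c_2$, and every such derivation is followed by a BR sequence from $P_0$. A finite sequence ends in an NE iff its derivation has no descending extension.
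\item If $\R$ is discrete, then every improving sequence from $P_0$ is a BR sequence.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that one player uses a plan $\sigma$ that performs $c\to c'$, with $\wt(c)<M$. Let $w_t$ and $w'_t$ be the widths of $c$ and $c'$, and let $\omega$ be the common weight of the successors of $c'$, if there are any. Consider a plan $\pi$ of the other player, with new letters $b_t$ and widths $z_t$. There are three cases.

(a) The plans do not match. Then $\pi$ costs at least $M>\wt(c)$.

(b) The plans match and $\pi$ is rear. Then the target word of $\pi$ is the word of $c$. By (R2), all its positions of positive rate are kept in $\sigma$, and $w'_t=w_t$ at the kept positions. Summing over these positions, $\pi$ costs
\[\sum_t\big(r(b_t)z_t+M|z_t-w_t|\big)\ \geq\ \sum_t r(b_t)w_t=\wt(c).\]

(c) The plans match and $\pi$ is front. Then the rule of $\pi$ applies to $c'$, so $\omega$ is defined. Summing over the positions kept in $\pi$, it costs
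\[\sum_t\big(r(b_t)z_t+M|z_t-w'_t|\big)\ \geq\ \sum_t r(b_t)w'_t=\omega.\]
Since $M$ exceeds all rates, equality holds iff $z_t=w'_t$ at all these positions, that is, iff $\pi$ performs $c'\to c''$ for a successor $c''$. Every successor is obtained in this way.

In a discrete system, the costs in (b) and (c) are exactly $\wt(c)$ and $\omega$.

We now use induction on $t$. Suppose that $P_0,\ldots,P_t$ follows a descending derivation $c_0\to\cdots\to c_{t+2}$. All its weights are below $M$. First let $\sigma$ be the rear plan of $P_t$. Every plan of the front player costs at least $\min\set{\wt(c_t),\wt(c_{t+2})}=\wt(c_{t+2})$, so she cannot improve. Now let $\sigma$ be the front plan. The rear player pays $\wt(c_{t+1})$, so only plans in case~(c) can help her. She can improve iff $c_{t+2}$ has successors and their weight is below $\wt(c_{t+1})$. Her best responses are then exactly the front plans that perform a step $c_{t+2}\to c_{t+3}$. In a discrete system, she has no other beneficial deviations.
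\end{proof}

\section{Lower Bounds on the Convergence Time}

\subsection{Games with one clock}
We apply the simulation to the process of Example~\ref{ex:tokens}.

\begin{theorem}
\label{thm:oneclock}
For every $d\geq3$, there are a two-player one-clock TNG $\T_d$ with integer latencies, an integral profile $P_d$, and a number $L_d\geq\Ack(d)$, such that $\|\T_d\|+|P_d|=d^{O(1)}$ and the following hold.
\begin{enumerate}
\item Every maximal improving sequence from $P_d$ has exactly $L_d$ steps, and the NE that it reaches ends after time $L_d$.
\item $L_d\geq\Psi(P_d)^{1-o(1)}$ as $d\to\infty$.
\end{enumerate}
The game can be chosen to be either a cost-sharing or a congestion TNG.
\end{theorem}
\begin{proof}
Let $D=d+1$, and consider vectors $(n_D,\ldots,n_0)$ of token counts. A step finds the least $j\geq1$ with $n_j>0$, removes one token from level $j$ and all $m=n_0$ tokens from level $0$, and puts $m+2$ tokens on level $j-1$. Each step increases the number of tokens by one.

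We encode a vector by the word $\bu_D^{n_D}\#_D\cdots\bu_0^{n_0}\#_0$, where $\#_0=\$$. A step becomes
\[u\ \bu_j\,\#_j\#_{j-1}\cdots\#_1\,\bu_0^m\,\#_0\quad\longrightarrow\quad u\ \#_j\,\bu_{j-1}^{m+2}\,\#_{j-1}\cdots\#_0 .\]
These rules are accepted by an automaton of size $d^{O(1)}$. It guesses $j$, copies a well-formed prefix $u$, and checks the two suffixes against the two patterns, allowing arbitrary exponents. It also checks that there is exactly one $\bot$, which forces the exponents to differ by two. With the letters $\#_j$ as markers, we get a $(D+1)$-marked system. It is deterministic, and hence uniform.

Let $g_1(m)=m+2$ and $g_{j+1}(m)=g_j^{m+2}(0)$. Suppose that $n_j>0$, the levels strictly between $0$ and $j$ are empty, and $n_0=m$. By induction on $j$, the process reaches the vector in which $n_j$ is smaller by one, $n_0=g_j(m)$, and nothing else has changed. Indeed, for $j\geq2$, the first step empties level $0$ and puts $m+2$ tokens on level $j-1$, and these are then used one by one.

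The functions $g_j$ are increasing and $g_j(0)\geq2$. We have $g_2(m)=2m+4\geq A_1(m)$. If $g_{j+1}\geq A_j$, then $g_{j+2}(m)\geq g_{j+1}^m(1)\geq A_{j+1}(m)$. So $g_{j+1}\geq A_j$ for all $j\geq1$. Start from $c_0=(1,0,\ldots,0,3d)$. By~(\ref{eq:ack}), the process stops with $H=g_D(3d)\geq\Ack(d)+4d$ tokens, after $H-3d-1$ steps. Let $L_d=H-3d-3\geq\Ack(d)$.

Next we choose the rates. If a step puts $s$ tokens on a level $j\geq1$, then these later become $g_j^s(0)\leq H$ tokens. For $j=1$ this gives $s<H$. For $j\geq2$ we have $g_j^s(0)\geq2^s$, so $s<\lambda=\lfloor\log_2H\rfloor+1$. Give rate $0$ to $\bu_0$ and to the markers, rate $1$ to $\bu_1$, and rate $H\lambda^{j-2}$ to $\bu_j$ for $j\geq2$. Then every step of the derivation from $c_0$ lowers the weight.

Let $M=H\lambda^{d-1}+1$. Let $\T_d$ be either of the one-clock games of Lemma~\ref{lem:network}, with all latencies doubled so that they are integers. Let $P_d$ perform the first two steps of the derivation. By Lemma~\ref{lem:sim}, every maximal improving sequence from $P_d$ follows the entire derivation, so it has $L_d$ steps. The last word has more than $H$ letters, so the last profile ends after time $L_d$.

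Finally, in both games $\Psi(P_d)\leq2\cost(P_d)\leq d^{O(1)}H\lambda^{d}$. Since $H\geq A_3(3d)\geq2^{2^d}$, we have $d\leq\log_2\log_2H$. Thus $\Psi(P_d)\leq H^{1+o(1)}=L_d^{1+o(1)}$.
\end{proof}

Together with Theorem~\ref{thm:upper}, this determines the combinatorial bound for TNGs.

\begin{corollary}
Fix a number $c\geq1$ of clocks. Over all TNGs $\T$ with at most $c$ clocks and profiles $P$ with $\|\T\|+|P|\leq n$, the worst-case length of a shortest BR sequence from $P$ to an NE is $\Ack(n^{\Theta(1)})$. The same holds for improving sequences.
\end{corollary}

\begin{remark}
The game $\T_d$ has NEs that end by time $d^{O(1)}$. By Lemma~\ref{lem:sim}, one of them performs the two steps from $(0,\ldots,0,2,0)$. The players cannot reach such an NE from $P_d$.
\end{remark}

\subsection{A fixed game}
In $\T_d$, the levels are built into the network and their prices are built into the latencies. We now move both into the initial profile. The price of a token is its width. The width of each level is stored in a \emph{seed}, from which it is copied when the level is refilled.

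\begin{theorem}
\label{thm:fixed}
There is a two-player two-clock congestion TNG $\T$, with latencies in $\set{0,1,2,3}$, that has the following property. For every $d\geq3$, there is a profile $P_d$ with rational times and $|P_d|=O(d)$, such that every maximal BR sequence from $P_d$ has at least $\Ack(d)$ steps and reaches an NE that ends after time $\Ack(d)$.
\end{theorem}
\begin{proof}
The letters are a token $\tok$ and an active seed $\act$, of rate $2$; their copies $\tok'$ and $\act'$, of rate $1$; and a seed $\seed$, a blank $\bl$, and $\$$, of rate $0$. There are five kinds of rules, where $u\in(\Sigma\setminus\set{\$})^*$, $v\in\seed^*\$$, and $m\geq0$:
\[
\begin{array}{llcll}
1. & u\,\tok\,\bl^m\,\$ &\to& u\,\bl^{m+2}\,\$ & \text{the last position is fresh and tied;}\\
2. & u\,\tok\,\bl^m\,\seed\,v &\to& u\,\tok'\,\bl^m\,\seed\,v & \text{the $m$ blanks are fresh and form a block with $\seed$;}\\
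3. & u\,\tok'\,\bl^m\,\seed\,v &\to& u\,\bl\,\act\,\tok^m\,v & \\
4. & u\,\act\,\bl^m\,v &\to& u\,\act'\,\bl^m\,v & \text{the $m$ blanks are fresh and form a block with $\act'$;}\\
5. & u\,\act'\,\bl^m\,v &\to& u\,\bl^m\,\seed\,v. &
\end{array}
\]
Positions that are not declared fresh are kept, and there are no other ties. Thus, rules~2 and~4 copy the width of a seed to the adjacent blanks. The rules form a regular language and satisfy (R1)--(R3). A source word determines its rule, since the letter after $u$ is its last letter of positive rate. Every block has a kept position, so the new widths are determined too. Hence the system is deterministic. Let $\T$ be the game of Lemma~\ref{lem:network} for $M=3$.

Let $\varepsilon_1,\ldots,\varepsilon_{d+1}\in(0,1]$ be widths that we choose below. Let $v_j$ denote $\seed^j\$$, where the seeds have widths $\varepsilon_j,\ldots,\varepsilon_1$ from left to right. The widths of blanks and of $\$$ are arbitrary in what follows. Define $h_0(m)=m+2$ and $h_j(m)=1+h_{j-1}^m(0)$.

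We claim that for $0\leq j\leq d$, from $u\,\tok\,\bl^m v_j$, where the displayed $\tok$ has width $\varepsilon_{j+1}$, the system reaches $u\,\bl^{h_j(m)}v_j$ without changing $u$ or its widths. Moreover, in every step on the way, the last letter of positive rate has one of the widths $\varepsilon_i$, and every use of rule~3 replaces a $\tok'$ of width $\varepsilon_{i+1}$ while creating letters $\act\,\tok\cdots\tok$ of width $\varepsilon_i$, for some $i$.

For $j=0$, this is rule~1. For $j>0$, rules~2 and~3 lead to $u\,\bl\,\act\,\tok^m v_{j-1}$, where $\act$ and the $m$ tokens have width $\varepsilon_j$. Applying the induction hypothesis $m$ times leads to $u\,\bl\,\act\,\bl^{m'}v_{j-1}$, with $m'=h_{j-1}^m(0)$. Rules~4 and~5 then lead to $u\,\bl^{1+m'}\seed\,v_{j-1}$, where the displayed seed has width $\varepsilon_j$. This proves the claim.

Let $c_0=\tok\,\bl^{4d}v_d$, where $\tok$ has width $\varepsilon_{d+1}$. Its derivation stops at $\bl^{h_d(4d)}v_d$. The words along it do not depend on the widths. Let $H$ be the length of the last word, which is the longest, and set $\varepsilon_i=(2H)^{i-d-1}$. Rules~1, 2, 4, and~5 lower the rate of one letter of positive width and do not otherwise affect the weight. Rule~3 removes weight $\varepsilon_{i+1}$ and adds $2(m+1)\varepsilon_i<2H\varepsilon_i=\varepsilon_{i+1}$. So every step lowers the weight, and $\wt(c_0)=2<M$.

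It remains to count the steps. Each $h_j$ is increasing and satisfies $h_j(m)\geq m+1$. We show that $h_j(m+j)\geq A_j(m)+j$ for $j\geq1$. This holds for $h_1(m)=2m+1$, and inductively
\[h_{j+1}(m+j+1)=1+h_j^m\big(h_j^{j+1}(0)\big)\geq1+h_j^m(1+j)\geq1+A_j^m(1)+j.\]
By~(\ref{eq:ack}), $h_d(4d)\geq\Ack(d)+5d$. A step adds at most one letter, so the derivation has at least $h_d(4d)-(4d+1)\geq\Ack(d)+2$ steps. Let $P_d$ perform its first two steps. Since $K$ is a constant, $|P_d|=O(d)$. By Lemma~\ref{lem:sim}, every maximal BR sequence from $P_d$ follows the entire derivation, and the theorem follows.
\end{proof}

The shared vertices of $\T$ are free under one load and costly under another. No fixed game without such vertices satisfies Theorem~\ref{thm:fixed}. This rules out cost-sharing games, and polynomial latencies with non-negative coefficients.

\begin{theorem}
\label{thm:positive}
Fix a TNG in which every latency function is either identically zero or everywhere positive. From every profile $P$, some BR sequence reaches an NE within $2^{O(|P|^2)}$ steps.
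\end{theorem}
\begin{proof}
We use canonical best responses and the notation of Theorem~\ref{thm:upper}. Call a vertex \emph{costly} if its latencies are positive, and let all positive latencies lie in $[a,b]$, with $a>0$. For a $\Theta$-path $\pi$, let $y_h$ be the number of cells of class $h$ that it spends in costly vertices.

Suppose that $\pi$ is a best response, and let $h,h'\in[m]$ with $|h-h'|=1$. In each unit interval, move the common endpoint of the cells of classes $h$ and $h'$ to the other endpoint of the latter cell. This is a retiming of the grid. The retimed path spends each cell of class $h'$ as $\pi$ spends the cell of class $h$ in the same unit interval, and it agrees with $\pi$ on all other cells. It is no cheaper than $\pi$, so $a\,y_{h'}\leq b\,y_h$.

The cost of $\pi$ is at most a constant $\gamma$, namely $b$ times the duration of some fixed strategy. It is at least $a\sum_h\delta_hy_h$, and $\sum_h\delta_h=1$. So some $y_h$ is at most $\gamma/a$, and all of them are at most $(\gamma/a)(b/a)^m$. For the initial strategies, $y_h\leq|P|$. Since $m\leq|P|+1$, the $O(|P|)$ entries $z_t(v,l,h)$ with $v$ costly are all $2^{O(|P|)}$. These entries determine $\Psi(P_t)$, which never repeats.
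\end{proof}

\section{The Outcome and the Termination Problems}

In this section all numbers are part of the input and are written in binary. In the \emph{outcome problem}, we are given a TNG, an integral profile $P$, and a threshold $\mu$. We are promised that all maximal improving sequences from $P$ are finite and end in NEs of the same cost. The goal is to decide whether this cost is at most $\mu$.

\begin{theorem}
\label{thm:exp}
The outcome problem is EXPTIME-complete. It is hard already for two-player one-clock congestion TNGs with $\chi=3$.
\end{theorem}
\begin{proof}
For the upper bound, scale the latencies to integers and apply canonical best responses. There are at most $\Psi(P)$ steps, which is exponential. By Lemma~\ref{lem:grid}, all profiles end by an exponential time. Each step is a shortest-path computation in a graph of exponential size, whose nodes consist of a vertex, an integral time, and integral clock values truncated at $\chi+1$.

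For the lower bound, fix a deterministic Turing machine for an EXPTIME-complete language. On a given input it halts within $2^p-2$ steps, where $p\geq2$ is polynomial in the input length. We let a halting configuration be its own successor.

We use a discrete system. A word consists of a $p$-bit counter, a configuration of the machine, and $\$$. A rule decrements the counter, which must be positive, performs one step of the machine, and appends a blank cell. This system is deterministic and has an automaton of polynomial size. Each bit position has its own two letters, and a $1$ of value $2^i$ has rate $2^{i+1}$. The letter that holds the state has rate $1$, unless the state is accepting. All other rates are $0$.

Start with the counter at $2^p-1$, and let $M=2^{p+1}$. Every step lowers the weight, so by Lemma~\ref{lem:sim} every maximal improving sequence runs until the counter is $0$. In the last two configurations, the counter is $1$ and $0$, and the machine has halted. The cost of the NE is the sum of their weights. It is $2$ if the machine accepts and $4$ otherwise.
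\end{proof}

The hardness does not come from the individual steps. In these games, the shortest-path computation above takes time polynomial in the size of the game and the current profile.

In the \emph{termination problem}, we are given a TNG and an integral profile $P$, and the goal is to decide whether every BR sequence from $P$ is finite. A player may have many best responses, some of which introduce new fractional parts. We use these ties to lower the potential by smaller and smaller amounts.

\begin{theorem}
\label{thm:pi}
The termination problem is $\Pi^1_1$-complete. It is hard already for two-player two-clock congestion TNGs with latencies in $\set{0,\ldots,4}$. In particular, a BR sequence from an integral profile may be infinite.
\end{theorem}
\begin{proof}
An infinite sequence of profiles can be coded by a function from $\Nat$ to $\Nat$. Legality and comparisons of costs are arithmetical in this code. By Lemma~\ref{lem:grid}, so is being a best response: it suffices to compare with the countably many $\Theta$-paths, where $\Theta$ comes from the current profile. Hence the existence of an infinite BR sequence is in $\Sigma^1_1$.

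It is $\Sigma^1_1$-hard to decide whether a nondeterministic Turing machine has a computation on the empty tape that visits its initial state $q_0$ infinitely often \cite{HPS83}. Given such a machine, we construct a rewriting system without ties. A word has three parts, followed by $\$$.
\begin{itemize}
\item There are three \emph{registers}. One holds a letter $\star$ of rate $1$, and the others hold a letter of rate $0$. Every rule moves $\star$ from register $i$ to register $i+1$, modulo $3$. These two positions are kept, and register $i+2$ is fresh.
\item There is one kept position that holds a \emph{fuel} letter $f\in\set{0,1,2}$, of rate $f$. Every rule replaces $f$ by $\max\set{f-1,0}$.
\item There is a tape with two tracks, which hold a configuration of the machine and a unary counter. If $f>0$, the rule leaves the tape as it is. If $f=0$, it appends any positive number of blank cells and performs a step of the machine. If this step starts in $q_0$, the counter gets an arbitrary new value. Otherwise, the counter must be positive and is decremented. The tape letters and $\$$ have rate $0$, and their positions are fresh.
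\end{itemize}
The rules form a regular language. The system is uniform, since the weight of a successor is determined by two kept positions.

Let $c_0$ have fuel $2$, the initial configuration of the machine, and counter $0$. Take $c_0\to c_1\to c_2$ with all widths $1$. The weights are $3$, $2$, and $1$. Let $M=4$, and let $P$ be an integral profile that performs these two steps. By Lemma~\ref{lem:sim}, there is an infinite BR sequence from $P$ iff $c_0\to c_1\to c_2$ extends to an infinite descending derivation.

An infinite derivation describes a computation that visits $q_0$ infinitely often, since the counter decreases between visits. Conversely, such a computation gives an infinite derivation, by setting the counter high enough at each visit. For $t\geq3$, let the step that creates $c_t$ give width $1/t$ to the fresh register. This register holds $\star$ in $c_{t+1}$. The weights are then $3,2,1,1,\frac13,\frac14,\frac15,\ldots$, so the derivation is descending.
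\end{proof}

\section{Discussion and Future Work}

The convergence theorem of \cite{AGK18} extends to all initial profiles, but not to all BR sequences. Its numerical bound is tight up to a factor of $1+o(1)$ in the exponent. A bound that ignores the latencies exists, and for a fixed number of clocks it is $\Ack(n^{\Theta(1)})$.

The Ackermannian lower bounds concern this combinatorial measure. When latencies and times are rational and their bits are counted, scaling them to integers shows that canonical BR sequences have at most exponential length. For that measure, our lower bound is Theorem~\ref{thm:exp}. It does not contradict the conjecture in \cite{AGK18} that \emph{some} NE can be found in polynomial space. It shows that, unless PSPACE${}={}$EXPTIME, such an algorithm cannot in general return an NE that the players can reach from a given profile.

Several questions remain. We do not know whether Theorem~\ref{thm:oneclock} holds for affine latencies with non-negative coefficients. Theorems~\ref{thm:fixed} and~\ref{thm:pi} use a second clock to copy widths, and we do not know whether one clock suffices. Finally, Theorem~\ref{thm:fixed} relies on the players responding optimally. It would be interesting to know how much faster a well-chosen improving sequence can be in a fixed game.

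\end{document}
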